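# A Short Proof of the Error Bounds for Resource Allocation with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the bound of Vizuete, Frasca and Panteley on the constraint violation of the weighted gradient descent under independent packet losses. The proof consists in checking that an augmented Lagrangian does not increase in expectation. The same one-step inequality, with a negative penalty, proves and improves their bound on the expected cost. We keep the original setting of a connected undirected graph, a feasible initial state, and smooth strongly convex costs, with the same range of step-sizes. The costs need not be piecewise quadratic.

**Keywords:** Resource allocation, packet loss, weighted gradient descent, augmented Lagrangian, supermartingale.

## 1. INTRODUCTION

In a resource allocation problem, a group of agents divides a fixed budget so as to minimize the sum of their costs. The weighted gradient descent of (Xiao and Boyd, 2006) does this by transfers between neighbors: what one agent gives up, the other receives. When a packet is lost in one direction, only half of a transfer takes place, and the total drifts away from the budget. Models in which both directions of a link fail together, as in (Ding et al., 2021; Doostmohammadian et al., 2022), exclude such half transfers.

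Independent losses were studied in (Vizuete et al., 2022) for piecewise quadratic costs. The main result there, Theorem 1, bounds the mean square violation of the budget, and Theorem 2 bounds the excess expected cost. The proof of the first theorem imports two matrix moment identities from (Frasca and Hendrickx, 2013a) and writes the violation as a series of expected gradient norms. It bounds this series through a second recursion, shows that the expected cost has a limit, and compares the limit with the optimum through the mean dynamics. We know of no other proof.

For linear consensus, (Frasca and Hendrickx, 2013b, Theorem 1) bounded the drift of the average by showing that a combination of the squared average and the disagreement does not increase in expectation. They credit this formulation to G. Como. The idea of using one combined quantity is taken from that work.

In this paper, we observe that the corresponding quantity for resource allocation is the classical augmented Lagrangian (Hestenes, 1969; Powell, 1969). First, we obtain the constraint bound from a single one-step inequality, whose probabilistic content is the additivity of variances. The matrix identities, the series, the passage to the limit and the analysis of the mean dynamics are not needed, and neither is the piecewise quadratic assumption. Then, we change the sign of the penalty in the same inequality and obtain a stronger form of the cost bound. This also closes a gap in the original proof of that bound (Remark 2).

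## 2. PROBLEM FORMULATION

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbf 1$ for the all-ones vector, and $g_\perp$ for the orthogonal projection of $g\in\mathbb R^n$ onto $\mathbf 1^\perp$.

### 2.1 Resource Allocation Problem

A group of $n\ge2$ agents with budget $b$ seeks to solve

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^n f_i(x^{(i)})\quad\text{subject to}\quad H(x):=\mathbf 1^Tx-b=0. \tag{1}$$

**Assumption 1.** Every $f_i:\mathbb R\to\mathbb R$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz derivative, where $0<\alpha\le\beta$.

This gives the standard inequalities (Nesterov, 2018, Section 2.1)

$$\frac\alpha2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\beta2\|y-x\|^2 \tag{2}$$

for all $x,y\in\mathbb R^n$. Problem (1) has a unique solution $x^*$, with value $f^*$, and $\nabla f(x^*)=\zeta\mathbf 1$ for some $\zeta\in\mathbb R$.

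The agents are the nodes of a connected undirected graph without loops. Its adjacency matrix is $[a_{ij}]\in\{0,1\}^{n\times n}$, and its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We have $\mathbf 1^TL=0$ and, for every $g\in\mathbb R^n$,

$$\sum_{i,j}a_{ij}(g_i-g_j)^2=2g^TLg,\qquad \|Lg\|^2\le\lambda_n\,g^TLg,\qquad \lambda_2\|g_\perp\|^2\le g^TLg. \tag{3}$$

The identity follows by expanding the squares, and the inequalities by diagonalizing $L$.

### 2.2 Packet Losses

We use the model of (Vizuete et al., 2022). Let $\gamma_t^{ij}$ be Bernoulli variables with mean $p\in(0,1)$, independent over all times $t$ and ordered pairs $(i,j)$. Agent $i$ hears its neighbor $j$ at time $t$ when $\gamma_t^{ij}=1$. Starting from a deterministic $x_0$ with $H(x_0)=0$, the state evolves as

$$x_{t+1}=x_t-hL_t\nabla f(x_t),\qquad [L_tg]_i=\sum_j a_{ij}\gamma_t^{ij}(g_i-g_j). \tag{4}$$

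Each $x_t$ takes finitely many values, so all expectations below are finite. The step-size satisfies

$$0<h\le\frac{2}{\beta(p\lambda_n+2-2p)}, \tag{5}$$

and we abbreviate

$$\eta=2-h\beta(p\lambda_n+2-2p)\ge0,\qquad \Delta=f(x_0)-f^*\ge0 .$$

## 3. CONSTRAINT VIOLATION

The drift from the budget is measured by $J_{\rm constr}=\limsup_{t\to\infty}\mathbb E[H(x_t)^2]$. The following statement contains Theorem 1 of (Vizuete et al., 2022).

**Theorem 1.** *Under Assumption 1 and (5), the iterates (4) satisfy $\eta\,\mathbb E[H(x_t)^2]\le4h(1-p)\Delta$ for every $t\ge0$. In particular,*

$$J_{\rm constr}\le\frac{4h(1-p)}{2-h\beta(p\lambda_n+2-2p)}\,\big(f(x_0)-f^*\big), \tag{6}$$

*where the right-hand side is read as $+\infty$ if the denominator vanishes.*

The proof follows the augmented Lagrangian with penalty $r\in\mathbb R$,

$$V_r(x)=f(x)-f^*-\zeta H(x)+rH(x)^2,$$

through one step of the algorithm.

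**Lemma 1.** *For every $r\in\mathbb R$, with $g=\nabla f(x_t)$,*

$$\mathbb E[V_r(x_{t+1})\mid x_t]\le V_r(x_t)-\frac{hp}{2}\big(\eta-4h(1-p)r\big)\,g^TLg. \tag{7}$$

*Proof.* Condition on $x_t=x$. The step $u=-hL_tg$ has mean $-hpLg$, so $\mathbb E[\mathbf 1^Tu]=0$. By independence of the $\gamma_t^{ij}$ and by (3),

$$\mathbb E[(\mathbf 1^Tu)^2]=\sum_i\operatorname{Var}u_i=h^2p(1-p)\sum_{i,j}a_{ij}(g_i-g_j)^2=2h^2p(1-p)\,g^TLg=:\sigma^2 .$$

Hence $\mathbb E\|u\|^2=h^2p^2\|Lg\|^2+\sigma^2\le h^2p^2\lambda_n\,g^TLg+\sigma^2$. The upper bound in (2) gives

$$V_r(x+u)-V_r(x)\le\langle g,u\rangle+\frac\beta2\|u\|^2+r(\mathbf 1^Tu)^2+(2rH(x)-\zeta)\mathbf 1^Tu .$$

The right-hand side has expectation at most

$$\Big(-hp+\frac\beta2h^2p^2\lambda_n+(\beta+2r)h^2p(1-p)\Big)\,g^TLg,$$

which is (7). $\square$

*Proof of Theorem 1.* Take $r=c:=\eta/(4h(1-p))$, so that the last term of (7) vanishes. Convexity gives $f(x)\ge f^*+\langle\zeta\mathbf 1,x-x^*\rangle=f^*+\zeta H(x)$, that is, $V_c\ge cH^2$. Therefore

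$$c\,\mathbb E[H(x_t)^2]\le\mathbb E[V_c(x_t)]\le V_c(x_0)=\Delta. \qquad\square \tag{8}$$

The proof explains the constant in (6): it is the reciprocal of the largest penalty for which (7) makes $V_r(x_t)$ a supermartingale.

**Remark 1.** If we use strong convexity in place of convexity, then (2) and the Cauchy–Schwarz inequality give $V_0(x)\ge\frac\alpha2\|x-x^*\|^2\ge\frac{\alpha}{2n}H(x)^2$. Thus (8) improves to

$$\mathbb E[H(x_t)^2]\le\frac{4h(1-p)}{\eta+2h\alpha(1-p)/n}\,\Delta, \tag{9}$$

which is finite even at the largest step-size in (5).

## 4. ERROR ON THE EXPECTED COST FUNCTION

The excess cost is measured by $J_{\rm funct}=\limsup_{t\to\infty}\mathbb E[f(x_t)]-f^*$. The outer inequality in (11) below is Theorem 2 of (Vizuete et al., 2022).

**Theorem 2.** *Under Assumption 1 and (5), let $\nu=\eta+2h\beta(1-p)/n$ and $\rho=h\alpha p\lambda_2\nu$. Then $0<\rho\le1$, and the iterates (4) satisfy, for every $t\ge1$,*

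$$0\le\mathbb E[f(x_t)]-f^*\le\Big(1-\frac\eta\nu+\frac\eta\nu(1-\rho)^t\Big)\Delta. \tag{10}$$

*In particular,*

$$J_{\rm funct}\le\Big(1-\frac\eta\nu\Big)\Delta\le\Big(1-\frac{2-h\beta(p\lambda_n+2-2p)}{2-h\alpha p\lambda_2}\Big)\big(f(x_0)-f^*\big). \tag{11}$$

*Proof.* From the definitions,

$$0<\nu\le2-h\beta p\lambda_n\le2-h\alpha p\lambda_2 .$$

This gives the second inequality in (11), as well as $0<\rho\le(2-\nu)\nu\le1$. It remains to prove (10).

Put $a=\beta/(2n)$. Given $x$, let $g=\nabla f(x)$ and $y=x^*+\frac{H(x)}n\mathbf 1$, so that $x-y\perp\mathbf 1$. The upper bound in (2), applied at $x^*$, gives $f(y)\le f^*+\zeta H(x)+aH(x)^2$. Using next the lower bound in (2) at $x$, and then (3), we get

$$V_{-a}(x)\le f(x)-f(y)\le\langle g_\perp,x-y\rangle-\frac\alpha2\|x-y\|^2\le\frac{\|g_\perp\|^2}{2\alpha}\le\frac{g^TLg}{2\alpha\lambda_2}. \tag{12}$$

For $r=-a$, the last term of (7) equals $-\frac{hp\nu}{2}g^TLg$, which is at most $-\rho V_{-a}(x_t)$ by (12). Since $1-\rho\ge0$, induction yields

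$$\mathbb E[V_{-a}(x_t)]\le(1-\rho)^t\Delta. \tag{13}$$

Finally, $V_r$ is affine in $r$ and $c/(c+a)=\eta/\nu$, so

$$0\le V_0=\Big(1-\frac\eta\nu\Big)V_c+\frac\eta\nu V_{-a}.$$

We saw in Lemma 1 that the increments of $H(x_t)$ have mean zero. Hence $\mathbb E[V_0(x_t)]=\mathbb E[f(x_t)]-f^*$, and (10) follows from (8) and (13). $\square$

Inequality (12) is the usual gradient inequality for strongly convex functions (Polyak, 1963), applied on the hyperplane through $x$ parallel to the constraint.

To see the size of the improvement, write $h=2\epsilon/(\beta(p\lambda_n+2-2p))$ with $\epsilon\in(0,1)$. Then $\eta=2(1-\epsilon)$. Moreover $h\beta\le\epsilon$, because $\lambda_n\ge2$ for a graph with an edge. The first inequality in (11) therefore gives

$$J_{\rm funct}\le\frac{\epsilon}{1-\epsilon}\,\frac{1-p}{n}\,\Delta .$$

For fixed $\epsilon$, this tends to zero as $p\to1$ for every connected graph and every condition number $\beta/\alpha$. The earlier bound does so only for the complete graph with $\alpha=\beta$, and its improvement was left as an open question in (Vizuete et al., 2022).

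The refined bounds are attained on the complete graph with $f_i(s)=\beta s^2/2$, $\alpha=\beta$ and $b=0$. There $L^2=nL$ and (2) holds with equality, so (7) is an equality and $\mathbb E[V_c(x_t)]=\Delta$. Also $V_{-a}(x)=\frac\beta2\|x_\perp\|^2\ge0$, so $\mathbb E[V_{-a}(x_t)]\to0$ by (13). It follows that $J_{\rm constr}=\Delta/(c+a)$ and $J_{\rm funct}=(1-\eta/\nu)\Delta$, matching (9) and the first bound in (11).

**Remark 2.** Equation (8) of (Vizuete et al., 2022) asserts that $\mathbb E[\nabla f(x_t)]=\nabla f(\mathbb E[x_t])$. This holds for quadratic costs but can fail for piecewise quadratic ones. Take two adjacent agents with $b=0$ and

$$f_1(s)=\tfrac12\big(s^2+\max(s,0)^2\big),\quad f_2(s)=\tfrac12s^2,\quad x_0=(1,-1),\quad p=\tfrac56,\quad h=\tfrac25 .$$

Here $\beta=2$ and (5) holds. After one step, the first agent holds $-1/5$ with probability $5/6$ and $1$ otherwise, and the state of the second agent has mean zero. Thus $\nabla f(\mathbb E[x_1])=0$, whereas $\mathbb E[\nabla f(x_1)]=(1/6,0)$.

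The original proof of the constraint bound is easily repaired, since $\mathbb E[x_t]$ is feasible. The original proof of the cost bound uses the identity directly. The proofs above do not use it, and they confirm both statements.

## 5. CONCLUSION

For smooth strongly convex costs and independent packet losses, both error bounds of (Vizuete et al., 2022) follow from one inequality for the augmented Lagrangian. The penalty $c$ gives the constraint bound, and interpolating between $c$ and the negative penalty $-a$ gives an improved cost bound.

We have not treated the preliminary result of that paper on open systems, where the optimum and the multiplier $\zeta$ change whenever an agent is replaced. Another question is how the bounds change under correlated losses, for which the variance computation in Lemma 1 acquires covariance terms.
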